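\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\begin{document}

\title{M/G/$c$-FIFO Queue with Uniform Service Times:\\
For $c\geq2$, the Mean Wait is Nowhere Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stable M/G/$c$ queue with $c\geq2$ servers and Uniform[$a,b$] service
times, $0<a<b$, the equilibrium mean wait is infinitely differentiable on no
open set of pairs $(a,b)$. The same is true of the delay probability and of
every higher moment. None of these can therefore be a finite expression in
analytic functions of the parameters. If $a/b=q/p$ in lowest terms, then
exactly $p+q+2$ derivatives with respect to $a$ exist, except possibly at
isolated arrival rates.
\end{abstract}

Let $c$ identical servers attend, in order of arrival, to a Poisson stream of
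customers with rate $\lambda$. Service times are independent and
Uniform[$a,b$], where $0<a<b$, and the load $\rho=\lambda(a+b)/(2c)$ is always
assumed to be less than $1$. Write $W_{\text{que}}$ for the equilibrium wait
before service. Fix an integer $k\geq0$ and put
\[
w(\lambda,a,b)=\mathbb{E}\left[(W_{\text{que}})_{+}^{k}\right],
\]
where $x_{+}^{k}$ means $x^{k}$ if $x>0$ and $0$ otherwise. Thus $k=0$ gives
the delay probability and $k=1$ the mean wait.

When $c=1$, these two quantities are
\[
\frac{\lambda(a+b)}{2},\qquad\frac{\lambda(a^{2}+ab+b^{2})}{6(1-\rho)},
\]
and Finch \cite{Fin} has shown how to obtain the whole density symbolically.
When $c\geq2$, no counterpart of the Pollaczek--Khinchine mean formula is known,
and approximations are used instead. We show that, already for uniform service,
the true answer depends on the arithmetic of $a/b$.

\begin{theorem}\label{main}
Fix $c\geq2$, $k\geq0$ and $0<a_{0}<b$, and let $0<\lambda<2c/(a_{0}+b)$.
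\begin{enumerate}
\item[(i)] If $a_{0}/b$ is irrational then, for each $r$, the function
$a\mapsto w(\lambda,a,b)$ is $C^{r}$ on some neighborhood of $a_{0}$.
\item[(ii)] If $a_{0}/b=q/p$ in lowest terms, then
\[
a\mapsto w(\lambda,a,b)-\kappa_{p,q}(\lambda)\,(qb-pa)_{+}^{p+q+3}
\]
is $C^{p+q+3}$ near $a_{0}$. Here $\kappa_{p,q}$ is real analytic on
$[0,2c/(a_{0}+b))$ and, for a constant $C>0$,
\[
\kappa_{p,q}(\lambda)\sim C\,\lambda^{p+q+(c-2)(q+1)}\qquad\text{as }\lambda\rightarrow0.
\]
In particular the zeros of $\kappa_{p,q}$ are isolated, and for every other
$\lambda$ exactly $p+q+2$ derivatives exist at $a_{0}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $c\geq2$, $k\geq0$ and $\lambda>0$, there is no nonempty open set of
stable pairs $(a,b)$ on which $w$ is $C^{\infty}$.
\end{corollary}

Indeed, such a set meets some ray $a/b=q/p$ in a segment. Since
$w(\lambda,a,b)=b^{k}w(\lambda b,a/b,1)$, the function $\kappa_{p,q}$ for $b=1$
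would vanish on an interval.

A finite expression assembled from analytic functions, elementary or special,
with finitely many case distinctions, is smooth on some open set. No such
expression can equal $w$, even on a small region of parameter space. The
obstruction also applies to truncated normal, truncated exponential and bounded
Pareto service.

\begin{theorem}\label{trunc}
Fix $c\geq2$, $k\geq0$, $b>0$ and a positive $C^{\infty}$ function $\theta$ on
$(0,\infty)$. Let the service density be proportional to $\theta$ on $[a,b]$
and zero elsewhere. Then $w$ is $C^{\infty}$ on no nonempty open set of stable
pairs $(\lambda,a)$.
\end{theorem}

The cause is a resonance. Suppose that two servers begin together, one handling
$p$ services of length $a$ and the other $q$ services of length $b$. If $pa=qb$,
they also finish together. We must show that this double tie produces a
singularity and that nothing cancels it. There are four stages. The first three
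concern a fixed number $n$ of customers, and the fourth passes to equilibrium.

\section{Stage One ($s_{1},\ldots,s_{n}$ fixed)}

Let $n$ customers enter an empty system at distinct times $t_{i}$, with service
times $s_{i}\in(0,2b)$. The labels need not follow the order of arrival.
Customer $i$ starts at $u_{i}$ and departs at $v_{i}=u_{i}+s_{i}$. Let $v_{(j)}$
be the $j$th smallest of all $n$ departure times, with $v_{(j)}=-\infty$ for
$j\leq0$. Then
\begin{equation}\label{rule}
u_{i}=\max\{t_{i},v_{(r-c)}\}\qquad\text{if customer }i\text{ is the }r\text{th to arrive.}
\end{equation}
Conversely, any $(t,u,v)$ satisfying (\ref{rule}) and $u_{i}<v_{i}$ is the FIFO
schedule for $s=v-u$. Both claims hold because customers of rank $\geq r$ depart
after $u_{i}$, and so have no effect on $v_{(r-c)}$.

An observer who arrives at time $\tau\geq\max t_{i}$ waits
$(v_{\ast}-\tau)_{+}$, where $v_{\ast}=v_{(n+1-c)}$ is the $c$th largest
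departure time. Fix $T\geq4nb$, impose the window $\tau-T\leq t_{i}\leq\tau$,
and take $\tau=0$ to define the bounded symmetric function
\[
h_{n}(s)=\int_{[-T,0]^{n}}(v_{\ast})_{+}^{k}\,dt.
\]
It is continuous, by dominated convergence.

Divide the configurations into \emph{cells} according to the order of arrivals,
the order of departures, the larger term in each equation (\ref{rule}), and the
sign of $v_{\ast}-\tau$. Cells overlap only in null sets. Each is a polyhedron
defined by constraints $z-z^{\prime}\leq\alpha$ or $z-z^{\prime}=\alpha$ between
two of the times $\tau,t_{i},u_{i},v_{i}$, where $\pm\alpha$ is $0$, $s_{i}$ or
$T$. Regard the times as vertices and each constraint as an edge of length
$\alpha$. An edge is \emph{tight} when equality holds. A time is held fixed by
joining it to an origin vertex with an equality.

\begin{lemma}\label{cycle}
Integrate a smooth function over a bounded polyhedron of this kind, whose edge
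lengths are affine functions of a parameter $\sigma$.
\begin{enumerate}
\item[(i)] Parameter space splits into finitely many polyhedra, inside each of
which the integral is smooth up to the boundary. If the integrand is a
polynomial, so is each piece, and the degree rises by at most the dimension.
\item[(ii)] The integral is smooth near $\sigma_{0}$ unless, at some point in
the support of the integrand, the tight edges contain a simple cycle whose signed
length vanishes at $\sigma_{0}$ but not identically in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), split parameter space by the combinatorial type of the polyhedron and
triangulate; the extreme points are affine in $\sigma$. For (ii), localize near
a point by a partition of unity, so that only the edges tight there matter. If
all their cycles have length identically zero, there is a displacement of the
times, linear in $\sigma-\sigma_{0}$ and fixing the origin, that keeps them all
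tight. After this change of variables the domain is independent of $\sigma$.
\end{proof}

Since $T>\sum s_{i}$, edges of length $T$ must cancel in any tight cycle. Hence
$h_{n}$ is a polynomial on each chamber cut out by the \emph{walls}
\[
\ell(s)=\sum_{i\in I}s_{i}-\sum_{j\in J}s_{j}=0,
\]
where $I$ and $J$ are disjoint nonempty sets. We now determine how the
polynomial changes across a wall.

Put $K=I\cup J$ and $m=|K|$. Call the customers outside $K$ \emph{extras}, and
hold their service times fixed. Let $\tau$ range over $\mathbb{R}$, and let $M$
be the image of the measure
\begin{equation}\label{weight}
(v_{\ast}-\tau)_{+}^{k}\,\mathbf{1}\{\tau-T\leq t_{i}\leq\tau\text{ for all }i\}\,d\tau\,dt\,ds_{K}
\end{equation}
under the map to $(u_{K},v_{K})\in\mathbb{R}^{2m}$. The measure $M$ is invariant
under translation of time. After translations are factored out, its image under
$s_{K}=v_{K}-u_{K}$ is $h_{n}\,ds_{K}$. We may replace $ds_{K}$ by $dv_{K}$ in
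(\ref{weight}), since this change is triangular in order of arrival, with unit
diagonal.

Say that $(u_{K},v_{K})$ is a \emph{polygon} if its $2m$ times coincide in
pairs at $m$ distinct instants, called \emph{nodes}, and the service intervals
link the nodes in one cycle that runs forward along $I$ and backward along $J$.
A node is a \emph{handover} if it pairs a departure with a start. It is a
\emph{turn} if it pairs two starts or two departures. The earliest and latest
nodes are always turns. Near a polygon, let the \emph{gap} $x_{\nu}$ be the
difference of the two times at node $\nu$, with signs chosen so that
$\sum x_{\nu}=\ell(s)$.

\begin{lemma}\label{local}
Suppose that $s$ lies on no wall involving an extra. Near a polygon with service
times $s_{K}$, the measure $M$ is a finite sum of terms
$P\prod_{\nu}\phi_{\nu}(x_{\nu})$, where $P$ is a polynomial and
\[
\phi_{\nu}(x)\in\{\delta(x),\operatorname{sgn}x,1\}\ \text{ at a handover},\qquad
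\phi_{\nu}(x)\in\{|x|,1\}\ \text{ at a turn.}
\]
\end{lemma}

\begin{proof}
The difference of two nodes is a signed sum of distinct $s_{i}$, $i\in K$. By
hypothesis it cannot equal a nonempty signed sum of the extras' service times.

Work in one cell, with coordinates $(\tau,t,v_{K})$. For $i\in K$, follow
(\ref{rule}) backward from $u_{i}$ through extras, until reaching either an
arrival time or some $v_{j}$ with $j\in K$. This expresses $u_{i}$ as a
coordinate plus a sum of extras' service times. Different $i$ lead to different
coordinates, because a departure releases at most one customer.

If the coordinate is $v_{j}$, then the cell contributes near the polygon only
when the sum is empty and $(v_{j},u_{i})$ is a handover. This gives a factor
$\delta(x_{\nu})$. If the coordinate is an arrival time, replace it by $u_{i}$.
Now integrate out the remaining coordinates. By Lemma \ref{cycle}, the result is
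piecewise polynomial, and it breaks only where two of the times $u_{K},v_{K}$ are
joined by a tight path. Their difference is then a signed sum of extras' service
times. Near the polygon this happens only on the hyperplanes $x_{\nu}=0$.

Finally, interchanging $v_{i}$ with $v_{j}$ preserves (\ref{rule}) and
(\ref{weight}). So does interchanging $(t_{i},u_{i})$ with $(t_{j},u_{j})$. When
the interchanged starts or departures belong to one turn, all service times stay
in $(0,2b)$. Thus $M$ is even in the gap at every turn, if the midpoint of the
node is held fixed. An even function that is polynomial on each half-line has the
form $P_{0}(x^{2})+|x|P_{1}(x^{2})$.
\end{proof}

A polygon with exactly two turns consists of two strands of consecutive
services, one through $I$ and one through $J$. Up to translation there are
$|I|!\,|J|!$ of these. For such a polygon, let $f(x,z)$ be the coefficient in
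$M$ of the product of $\delta(x_{\nu})$ over all handovers, evaluated with the
first and last nodes opened symmetrically into gaps $x>0$ and $z>0$. Define
\[
\gamma=\frac{\partial^{2}f}{\partial x\,\partial z}(0^{+},0^{+}).
\]
This is the value, at the polygon, of the polynomial that multiplies
$|x|\,|z|\prod\delta(x_{\nu})$.

\begin{lemma}\label{wall}
The function $h_{n}$ is $C^{2}$. For two chambers that share a facet in the wall
$\ell=0$, the polynomial on the side $\ell>0$ minus that on the side $\ell<0$ is
$2R\,\ell^{3}$, where $R$ is a polynomial. On the facet,
$R=\frac{1}{3}\sum\gamma$, summed over the polygons with two turns.
\end{lemma}

\begin{proof}
Take $s$ on this wall and on no other. A tight simple cycle whose length is not
identically zero must have length $\pm\ell$, and then $(u_{K},v_{K})$ is a
polygon. By Lemma \ref{cycle}, we change $h_{n}$ only by a smooth function if we
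multiply $M$ by a smooth translation-invariant cutoff that equals $1$ near the
finitely many polygons.

Vary one $s_{i}$, $i\in K$, and hold the others fixed. Modulo translation, the
gaps are then coordinates with unit Jacobian. A term from Lemma \ref{local}
contributes a function of $\ell$ with Fourier transform
\[
\int\psi(x)\prod_{\nu}\phi_{\nu}(x_{\nu})\exp(-\mathrm{i}\xi x_{\nu})\,dx,
\]
where $\psi$ is smooth and compactly supported. Integrate by parts in each
variable. A factor $\phi_{\nu}=1$ causes rapid decay as $|\xi|\rightarrow\infty$.
Otherwise the leading term is $\psi(0)$ multiplied by
\[
1\ \text{ for each }\delta,\qquad\frac{2}{\mathrm{i}\xi}\ \text{ for each }\operatorname{sgn},\qquad
-\frac{2}{\xi^{2}}\ \text{ for each }|x|,
\]
and the error is one power of $\xi$ smaller. Every polygon has at least two
turns, so the total is $4\xi^{-4}\sum\gamma+O(|\xi|^{-5})$. A cutoff of
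$|\ell|^{3}$ has transform $12\xi^{-4}+O(|\xi|^{-5})$. Therefore
$h_{n}-\frac{1}{3}|\ell|^{3}\sum\gamma$ is $C^{3}$ along our line, which gives
the stated difference.

Any two chambers touching a given point are connected through facets whose
closures contain that point. Their polynomials thus agree there to second order,
and $h_{n}$ is $C^{2}$.
\end{proof}

\section{Stage Two ($pa_{0}=qb$)}

From now on $p>q\geq1$ are coprime, and
\[
a_{0}=\frac{qb}{p},\qquad L=qb,\qquad m=p+q,\qquad n_{0}=m+(c-2)(q+1).
\]
For disjoint sets with $|I|=p$ and $|J|=q$, let $\Phi_{I,J}$ be the face of the
cube $[a_{0},b]^{n}$ on which $s_{i}=a_{0}$ for $i\in I$ and $s_{j}=b$ for
$j\in J$. It is parametrized by the vector $y$ of the extras' service times, and
is a single point if $n=m$. Call $y\in(a_{0},b)^{n-m}$ \emph{generic} if the
corresponding point lies on no wall involving an extra.

At this point, a polygon with two turns has nodes
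\[
0;\qquad a_{0},2a_{0},\ldots,(p-1)a_{0};\qquad b,2b,\ldots,(q-1)b;\qquad L.
\]
By coprimality these are distinct multiples of $b/p$, so Lemma \ref{local}
applies for generic $y$. All $p!\,q!$ labelings give the same number
$\gamma_{n}(y)$, and $\gamma$ is continuous among nearby polygons. Consequently,
on every facet of $\ell=0$ that touches our point, the polynomial of Lemma
\ref{wall} takes there the value
\begin{equation}\label{R}
R=\tfrac{1}{3}\,p!\,q!\,\gamma_{n}(y).
\end{equation}
In particular, $\gamma_{n}$ is bounded.

\begin{lemma}\label{sign}
Let $y$ be generic. If $m\leq n<n_{0}$, then $\gamma_{n}(y)=0$. If $n=n_{0}$,
then $\gamma_{n}(y)\geq0$, with strict inequality on a set of $y$ of positive
measure.
\end{lemma}

\begin{proof}
Choose $0<\eta<a_{0}$ such that every $y_{j}<b-2\eta$, and let $0<x,z<\eta$.
Prescribe the departures in $K$: the last customers of the two strands leave at
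$L\pm z/2$, and all others leave at their nodes. Call the first customers of the
strands \emph{leaders}. Restrict the measure
$(v_{\ast}-\tau)_{+}^{k}\,d\tau\,dt$ to the window, and to the event that each
non-leader in $K$ starts exactly at its node. Then $f(x,z)$ is the joint density
of the leaders' starting times at $(-x/2,x/2)$.

Almost everywhere on this event, each non-leader in $K$ has waited. All servers
are therefore busy just before each handover. Since $p\geq2$, a handover exists,
and we may assume $n>c$.

Call an extra \emph{early} if it starts before $\eta$, \emph{middle} if it is in
service just before one of the times $b,\ldots,(q-1)b$, and \emph{late} if it
departs after $L-\eta$. These classes are disjoint because $y_{j}<b-2\eta$. Each
of those $q-1$ times requires $c-2$ extras, and no extra covers two of them.
Hence
\begin{equation}\label{count}
\#\text{early}+\#\text{late}\leq n-m-(c-2)(q-1)=2(c-2)-(n_{0}-n).
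\end{equation}

Nothing that happens before $L-\eta$ depends on $z$. In computing $\gamma_{n}$
we may discard the following two sets, on which the weight
$(v_{\ast}-\tau)_{+}^{k}$ does not depend on $z$ either.
\begin{itemize}
\item The set $\tau>T-\eta$. A departure that moves with $z$ is reached from
$L\pm z/2$ through a chain of extras, so it occurs before $nb+\eta<\tau$.
\item The set $\#\text{late}<c-2$. Here fewer than $c$ customers depart after
$L-\eta$, so $v_{\ast}\leq L-\eta$.
\end{itemize}
On what remains, (\ref{count}) gives $\#\text{early}\leq c-2$. At most $c$
customers start before $\eta$. The leaders are therefore among the first $c$ to
arrive, and they start on arrival.

Let $t^{\prime}$ list the other $n-2$ arrival times. The leaders are among the
first $c$ exactly when $t_{(c-1)}^{\prime}>x/2$. Given this inequality, the rest
of the schedule is independent of $x$, since the leaders' departures are
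prescribed. The leaders also lie in the window automatically. Up to a function
of $x$ alone, then,
\[
f(x,z)=\int_{E}(v_{\ast}(z)-\tau)_{+}^{k}\,\mathbf{1}\{t_{(c-1)}^{\prime}>x/2\}\,d\tau\,dt^{\prime},
\]
where the set $E$ depends on neither $x$ nor $z$. For $x<x^{\prime}$ and
$z<z^{\prime}$, the mixed difference
$f(x,z)-f(x^{\prime},z)-f(x,z^{\prime})+f(x^{\prime},z^{\prime})$ equals
\begin{equation}\label{mixed}
\int_{E\cap\{x/2<t_{(c-1)}^{\prime}\leq x^{\prime}/2\}}
\left[(v_{\ast}(z)-\tau)_{+}^{k}-(v_{\ast}(z^{\prime})-\tau)_{+}^{k}\right]d\tau\,dt^{\prime}.
\end{equation}

In this domain the first $c-2$ non-leaders start on arrival, before $\eta$, so
they are early extras. If $n<n_{0}$, this contradicts (\ref{count}), and
$\gamma_{n}=0$. If $n=n_{0}$, there are exactly $c-2$ late extras. Exactly $c$
customers then depart after $L-\eta$, and nobody waits after that time. Thus
$v_{\ast}(z)=\min\{L-z/2,v^{\prime}\}$, where $v^{\prime}$ is the first departure
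of a late extra ($\infty$ if $c=2$) and is independent of $z$. The integrand of
(\ref{mixed}) is nonnegative, hence so is $\gamma_{n_{0}}$.

For strict inequality, take $0<\beta<b/(5p)$ and generic $y$ with all
$y_{j}\in(b-2\beta,b-\beta)$. Arrange the arrivals as follows.
\begin{itemize}
\item For $l=0,\ldots,q$, a group of $c-2$ extras arrives in
$(lb-2\beta,lb-\beta)$.
\item The customer due to start at $a_{0}$ arrives in $(x/2,x^{\prime}/2)$.
\item The customer due to start at any other handover $d$ arrives in
$(d-\beta,d)$.
\item The observer arrives in $(L-\beta,L)$.
\end{itemize}
Group $l$ starts on arrival and leaves during
$((l+1)b-4\beta,(l+1)b-2\beta)$. It occupies the other $c-2$ servers while
customers wait for the handovers in $[lb,(l+1)b)$, and it is gone before the next
group comes. These configurations therefore lie in the domain of (\ref{mixed}),
with $v^{\prime}>L$. They contribute a fixed positive multiple of
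\[
(x^{\prime}-x)\left[(\beta-z/2)^{k+1}-(\beta-z^{\prime}/2)^{k+1}\right].
\]
Divide by $(x^{\prime}-x)(z^{\prime}-z)$ and let all four gaps tend to $0$.
\end{proof}

As an example, take $c=2$, $k=1$, $p=2$ and $q=1$. There are no extras, and
\begin{equation}\label{example}
f(x,z)=\int_{x/2}^{b/2}\tfrac{1}{2}\left(b-\tfrac{z}{2}-t\right)^{2}dt,\qquad\gamma_{3}=\frac{b}{4}.
\end{equation}

\section{Stage Three ($a\leq s_{i}\leq b$)}

We now average over the service times. Put
\[
H_{n}(a)=\int_{[a,b]^{n}}h_{n}(s)\,ds.
\]
Apply Lemma \ref{cycle}, with $a\leq v_{i}-u_{i}\leq b$ in place of
$v_{i}-u_{i}=s_{i}$. If the length of a simple cycle vanishes at $a_{0}=qb/p$ but
not identically in $a$, then the cycle has at least $p$ edges of length $a$ and
at least $q$ of length $b$. Two facts follow.
\begin{enumerate}
\item[(A)] The function $H_{n}$ is continuous and piecewise polynomial, of degree
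at most $2n+k$. It breaks only at points $qb/p$ with $p+q\leq n$.
\item[(B)] If the support of a smooth function $\chi$ misses every face
$\Phi_{I,J}$, then $\int_{[a,b]^{n}}\chi\,h_{n}\,ds$ is smooth near $a_{0}$.
\end{enumerate}
Many other walls cross these faces. The next lemma shows that they do not affect
the leading singularity.

\begin{lemma}\label{cube}
For every $\chi\in C_{c}^{\infty}((0,2b)^{n})$, the function
\begin{equation}\label{diff}
\int_{[a,b]^{n}}\chi\,h_{n}\,ds-\frac{4\,p!\,q!}{(m+3)!}\,(qb-pa)_{+}^{m+3}
\sum_{I,J}\int_{\Phi_{I,J}}\chi\,\gamma_{n}\,dy
\end{equation}
is $C^{m+3}$ in $a$ near $a_{0}$.
\end{lemma}

\begin{proof}
By Lemma \ref{cycle}, the function (\ref{diff}) is smooth up to $a_{0}$ from each
side. Fix $r\leq m+3$, and let $\Delta(\chi)$ be the jump of its $r$th
derivative. The triangulation in that lemma shows that $\Delta$ is a distribution
of finite order. We must prove $\Delta=0$.

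The walls and the hyperplanes $s_{i}=a_{0}$, $s_{i}=b$ divide $(0,2b)^{n}$ into
relatively open strata. We show, by induction on $d$, that $\Delta$ vanishes near
each stratum $Z$ of codimension $d$. By (B), we need only consider $Z$ contained
in some $\Phi_{I,J}$, so that $d\geq m$.

Near a point of $Z$, take affine coordinates $(y,x)$ with $x\in\mathbb{R}^{d}$
and $Z=\{x=0\}$. By induction, $\Delta$ is locally supported on $Z$. Put
$\chi_{\varepsilon}(y,x)=\chi(y,x/\varepsilon)$ for $\chi$ supported near the
point. A distribution supported on $x=0$ involves only finitely many
$x$-derivatives there, so $\Delta(\chi_{\varepsilon})$ is a polynomial in
$1/\varepsilon$. It therefore suffices to show that
$\Delta(\chi_{\varepsilon})\rightarrow0$ as $\varepsilon\rightarrow0$.

The nearby chambers are cones in $x$. Since $h_{n}$ is $C^{2}$, there is a finite
expansion
\[
h_{n}=P+\sum_{j\geq3}h^{(j)},
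\]
where $P$ is a single polynomial and $h^{(j)}$ is piecewise polynomial and
positively homogeneous of degree $j$ in $x$. The term $P$ causes no jump. The
nearby constraints of the cube are linear and homogeneous in $(x,a-a_{0})$.
Rescaling both by $\varepsilon$ shows that $h^{(j)}$ causes a jump
$O(\varepsilon^{d+j-r})$.

If $d>m$, all these jumps tend to $0$. So does the contribution of the second
term of (\ref{diff}), because $\gamma_{n}$ is bounded and $Z$ is null in every
face.

If $d=m$, then $Z$ is open in one face $\Phi_{I,J}$, and only $h^{(3)}$ needs
attention. Take for $y$ the extras' service times, which are generic on $Z$, and
for $x$ the displacement of $s_{K}$. A wall containing $Z$ has the form
$\sum_{i\in K}e_{i}s_{i}=0$ with $e_{i}\in\{0,\pm1\}$. By coprimality, either it
is $\ell=0$ or $\sum_{i\in I}e_{i}=0$. With $R=R(y)$ as in (\ref{R}), the function
$h^{(3)}-R|\ell|^{3}$ does not break across $\ell=0$. It is thus a polynomial on
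each chamber of the remaining walls. Those chambers are unchanged when $a-a_{0}$
is added to every $s_{i}$, $i\in I$. This substitution makes the domain of
integration independent of $a$, so $h^{(3)}-R|\ell|^{3}$ causes no jump.

It remains to integrate $R|\ell|^{3}=R\ell^{3}+2R(-\ell)_{+}^{3}$. Write
\[
-\ell=(qb-pa)-\sum_{i\in I}(s_{i}-a)-\sum_{j\in J}(b-s_{j}).
\]
On the cube, $-\ell$ is positive only in a simplex, and
\[
\int2(-\ell)_{+}^{3}\,ds_{K}=\frac{12}{(m+3)!}\,(qb-pa)_{+}^{m+3}.
\]
The variation of $\chi_{\varepsilon}$ over this simplex affects only derivatives
of order greater than $m+3$. By (\ref{R}), the resulting jump is exactly canceled
by the second term of (\ref{diff}).
\end{proof}

\section{Stage Four ($0<\rho<1$)}

Fix $b$, a compact interval $A\subset(0,b)$, and a rate $\lambda_{0}>0$ that is
stable for all $a\in A$.

\begin{lemma}\label{analytic}
There is a bounded convex complex neighborhood $\Omega$ of $[0,\lambda_{0}]$ to
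which $\lambda\mapsto w(\lambda,a,b)$ extends holomorphically, with a bound
independent of $a\in A$. For $T\geq4nb$, its $n$th Taylor coefficient at $0$ is
\begin{equation}\label{taylor}
w_{n}(a)=\sum_{j=0}^{n}\frac{(-T)^{n-j}}{(n-j)!\,j!}\,\frac{H_{j}(a)}{(b-a)^{j}}.
\end{equation}
\end{lemma}

\begin{proof}
A busy period runs from an arrival at an empty system until the system is next
empty. Let it contain $N$ customers and have length $B\leq Nb$.

The tail of $N$ is geometrically bounded, uniformly for $\lambda\leq\lambda_{0}$
and $a\in A$. By monotonicity of the Kiefer--Wolfowitz recursion \cite{KW}, it is
enough to check $\lambda=\lambda_{0}$ and $a=\max A$. The servers' workloads never
differ by more than $b$. From one arrival to the next, their total $\Sigma$
therefore changes by at most $S-c\min\{X,\Sigma/c-b\}$, where $S$ is a service
time and $X$ an interarrival time. This has negative mean for large $\Sigma$. For
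small $\varepsilon>0$, then, $\exp(\varepsilon\Sigma)$ contracts in mean outside a
bounded set. From that set, one long interarrival time empties the system with
probability bounded below. The geometric drift criterion \cite[Chapter 15]{MT}
gives the claim.

By regeneration, $w=\mathcal{N}/\mathcal{D}$, where $\mathcal{D}=\mathbb{E}N$ and
$\mathcal{N}$ is the expected sum of $(\text{wait})_{+}^{k}$ over a busy period.
Each has the form
\[
\sum_{n\geq1}\lambda^{n-1}\,\mathbb{E}\int Y\exp(-\lambda B)\,dt_{2}\cdots dt_{n},
\qquad0\leq Y\leq n(1+nb)^{k}.
\]
The integral is over those $0=t_{1}<\cdots<t_{n}$ that form one busy period, a
set of volume at most $(nb)^{n-1}/(n-1)!$. The series thus converges uniformly
for complex $\lambda$ near $0$. If $0<\lambda_{1}\leq\lambda_{0}$ and
$|\lambda-\lambda_{1}|\leq\varepsilon$, its $n$th term has modulus at most
\[
n(1+nb)^{k}(1+\varepsilon/\lambda_{1})^{n}\exp(\varepsilon nb)\,\mathbb{P}_{\lambda_{1}}\{N=n\},
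\]
which is summable, uniformly in $a$, for small $\varepsilon$. Hence $\mathcal{N}$
and $\mathcal{D}$ are holomorphic and uniformly bounded near $[0,\lambda_{0}]$.
Since $\mathcal{D}\geq1$ on that interval, Cauchy's estimate gives
$|\mathcal{D}|\geq1/2$ on a thinner neighborhood $\Omega$.

Poisson arrivals see time averages, so $W_{\text{que}}$ may be taken to be the
wait of an observer at time $0$. For the queue started empty at time $-T$, the
quantity corresponding to $w$ is
\[
\exp(-\lambda T)\sum_{j\geq0}\frac{\lambda^{j}}{j!}\frac{H_{j}(a)}{(b-a)^{j}}.
\]
The two queues agree at time $0$ unless the equilibrium busy period covering $0$
began before $-T$, in which case $N>n$. Busy periods begin at rate at most
$\lambda$. The discrepancy is therefore at most
$\lambda\,\mathbb{E}[Nb(1+Nb)^{k};N>n]=O(\lambda^{n+1})$, which proves
(\ref{taylor}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
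Apply Lemma \ref{cube} with $\chi=1$ near the cube. By (\ref{taylor}), near
$a_{0}=qb/p$ each $w_{n}$ is a $C^{m+3}$ function plus a multiple of
$(qb-pa)_{+}^{m+3}$. By Lemma \ref{sign}, the multiple is $0$ for $n<n_{0}$, and
for $n=n_{0}$ it is
\begin{equation}\label{C}
C=\frac{4}{(m+3)!\,(n_{0}-m)!\,(b-a_{0})^{n_{0}}}\int\gamma_{n_{0}}(y)\,dy>0.
\end{equation}

We must sum these singularities, although $\lambda$ may lie outside the disk of
convergence. Given any $a_{0}$ and stable $\lambda_{0}$, choose $A$ around $a_{0}$
with endpoints that are rational multiples of $b$. Let $\varphi$ map $\Omega$
conformally onto the unit disk, with $\varphi(0)=0$. Then
\begin{equation}\label{series}
w(\lambda,a,b)=\sum_{j\geq0}g_{j}(a)\,\varphi(\lambda)^{j},\qquad\lambda\in\Omega,
\end{equation}
and the $g_{j}$ are uniformly bounded on $A$ by Cauchy's estimate.

Each $g_{j}$ is a linear combination of $w_{0},\ldots,w_{j}$ with constant
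coefficients. By (A), the function $(b-a)^{j}g_{j}(a)$ is piecewise polynomial of
degree at most $2j+k$. Its breakpoints are at least $b/j^{2}$ apart. Subdivide $A$
into intervals of length comparable to $j^{-2}$, with no breakpoint in their
interiors. On each of them, $(b-a)^{j}$ varies by a bounded factor. Markov's
inequality states that $\sup|Q^{\prime}|\leq2D^{2}l^{-1}\sup|Q|$ for a polynomial
$Q$ of degree $D$ on an interval of length $l$. With Leibniz's rule, it gives
\[
|g_{j}^{(r)}(a)|\leq C_{r}\,(1+j)^{4r}
\]
away from breakpoints. Since $|\varphi(\lambda)|<1$, the series (\ref{series})
converges in $C^{r}$ on any interval where all the $g_{j}$ are $C^{r}$.

The $g_{j}$ can fail to be $C^{r}$ only at the finitely many points
$q^{\prime}b/p^{\prime}$ with $p^{\prime}+q^{\prime}+3\leq r$. This proves (i).

For (ii), take a neighborhood of $a_{0}$ containing no other such point for
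$r=m+3$. There, $g_{j}$ is a $C^{m+3}$ function plus
$\alpha_{j}(qb-pa)_{+}^{m+3}$. Both $\alpha_{j}$ and the $C^{m+3}$ norm of the
first part grow at most polynomially in $j$. Summation gives the stated
decomposition, with $\kappa_{p,q}=\sum\alpha_{j}\varphi^{j}$ holomorphic on
$\Omega$. The Taylor coefficients of $\kappa_{p,q}$ are the multiples found above
for the $w_{n}$. Hence
$\kappa_{p,q}(\lambda)=C\lambda^{n_{0}}+O(\lambda^{n_{0}+1})$.
\end{proof}

For the mean wait with two servers, (\ref{example}) and (\ref{C}) give the
singular term
\[
\left(\frac{\lambda^{3}}{90\,b^{2}}+O(\lambda^{4})\right)(b-2a)_{+}^{6}
\]
at $a=b/2$. At the values $a=\frac{1}{12}$, $b=\frac{7}{12}$ used in \cite{Fin},
adding a second server leaves a mean wait with ten derivatives in $a$ but, apart
from isolated $\lambda$, no eleventh.

\begin{proof}[Proof of Theorem \ref{trunc}]
The truncated laws increase stochastically with $a$, so the proof of Lemma
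\ref{analytic} is unchanged. In (\ref{taylor}), $b-a$ becomes
$\int_{a}^{b}\theta$, and $H_{j}$ acquires the positive weight
$\chi=\prod\theta(s_{i})$. By Lemmas \ref{sign} and \ref{cube}, for each $q/p$ the
coefficient $w_{n_{0}}$ fails to be $C^{m+3}$ at $qb/p$.

Suppose that $w$ is $C^{\infty}$ near a rectangle
$[\lambda_{1},\lambda_{0}]\times A$, where $0<\lambda_{1}<\lambda_{0}$. For smooth
$\psi$ supported inside $A$, the holomorphic functions
\[
G_{\xi}(\lambda)=\int\psi(a)\,w(\lambda,a,b)\exp(-\mathrm{i}\xi a)\,da
\]
are uniformly bounded on $\Omega$. On $[\lambda_{1},\lambda_{0}]$ they are
$O(|\xi|^{-r})$ for every $r$. In $\Omega\setminus[\lambda_{1},\lambda_{0}]$, the
slit has harmonic measure at least some $\omega>0$, as seen from a small circle
about $0$. The two-constants theorem \cite[Section 4.3]{Ran} gives
$G_{\xi}=O(|\xi|^{-r\omega})$ on that circle. By Cauchy's formula, every
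$\psi\,w_{n}$ has a rapidly decreasing Fourier transform. All the $w_{n}$ are then
smooth inside $A$, a contradiction.
\end{proof}

\section{Historical Notes}

Multi-server queues have been solved for constant service by Erlang, Pollaczek and
Crommelin \cite{Cro}, and for classes of service laws with rational transform by
Hokstad \cite{Hok} and de Smit \cite{dS}, among others. For general service and
two servers, the problem has been reduced to integral equations \cite{Coh, KMST}.
Practical work relies on approximations such as \cite{BCH}. Gupta,
Harchol-Balter, Dai and Zwart \cite{GHDZ} proved that two moments of the service
law cannot determine the mean wait accurately. Their result compares different
laws, and leaves room for an exact formula within a given parametric family. The
theorems above exclude this for uniform and smoothly truncated families.

The closest precedent known to us is due to Shapiro and Wardi \cite{SW}, who
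found dense sets of nondifferentiability for steady-state means of discrete event
systems. Their mechanism uses atoms in the event time distributions, together
with convexity. Here every input has a density and ties have probability zero,
and the loss of smoothness requires a second server.

Light-traffic coefficients as integrals over finitely many arrivals are due to
Reiman and Simon \cite{RS}; see \cite{BS} for the leading M/G/$c$ term. Lemma
\ref{analytic} follows the change-of-measure idea of Zazanis \cite{Zaz}.
Piecewise polynomial volumes of moving polytopes are standard in spline theory
\cite{dBHR}, and conformal re-expansion is a familiar way to sum light-traffic
series.

Our results do not exclude infinite series or integral representations for $w$,
nor a separate formula for each rational value of $a/b$. We do not know whether
$\kappa_{p,q}$ ever vanishes at a positive stable rate. Nor do we know whether,
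for $c\geq2$ and a fixed irrational $a/b$, the waiting time density is smooth on
any interval beyond $a$.

\section{Addendum}

Finch \cite{Fin} asks whether Erlang's M/D/1 sum has a counterpart for uniform
service. The shape of that sum persists in every stable M/G/$c$ queue with
positive service times, although its coefficients are in general unknown.

Let $V_{1},\ldots,V_{c}$ be the equilibrium workloads, and let $S_{i,j}$ be fresh
independent service times. List all the numbers $V_{i}+S_{i,1}+\cdots+S_{i,j}$,
$j\geq0$, as $X_{0}\leq X_{1}\leq\cdots$, placing busy servers first in a tie.
Thus $X_{0}=W_{\text{que}}$. Let $\nu_{n}$ be the law of $X_{n}$, restricted to
the event that $X_{n}$ belongs to a server with $V_{i}=0$. Then
\begin{equation}\label{erlang}
\mathbb{P}\{W_{\text{que}}\leq x\}=\sum_{n\geq0}\int_{[0,x]}
\frac{[-\lambda(x-t)]^{n}}{n!}\exp[\lambda(x-t)]\,\nu_{n}(dt).
\end{equation}

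To prove this, take $g$ with a continuous, compactly supported derivative.
Between arrivals, $X_{n}$ decreases at unit rate exactly when its server is busy.
In distribution, an arrival deletes $X_{0}$ from the list. Stationarity of
$\mathbb{E}[g(X_{n})\mid V]$ therefore gives
\[
\mathbb{E}[g^{\prime}(X_{n});\text{ its server is busy}]=\lambda\,\mathbb{E}[g(X_{n+1})-g(X_{n})].
\]
With $F_{n}(x)=\mathbb{P}\{X_{n}\leq x\}$, this reads
$dF_{n}-\nu_{n}=\lambda(F_{n}-F_{n+1})\,dx$, that is,
\[
F_{n}(x)=\int_{[0,x]}\exp[\lambda(x-t)]\left[\nu_{n}(dt)-\lambda F_{n+1}(t)\,dt\right].
\]
Iteration yields (\ref{erlang}), since the remainder after $n$ steps is at most
$\exp(\lambda x)(\lambda x)^{n}/n!$.

For $c=1$, the measure $\nu_{n}$ is $1-\rho$ times the law of a sum of $n$
service times, and (\ref{erlang}) is classical; see \cite{Shiu}. With uniform
service, its $n$th term has Laplace transform
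\[
(1-\rho)\left(\frac{\lambda}{b-a}\right)^{n}\frac{(e^{-bs}-e^{-as})^{n}}{s^{n}(s-\lambda)^{n+1}}.
\]
Inversion gives the requested finite sum
\[
\mathbb{P}\{W_{\text{que}}\leq x\}=(1-\rho)\sum_{\substack{i,j\geq0\\ia+jb\leq x}}
(-1)^{i}\binom{n}{i}\left(\frac{\lambda}{b-a}\right)^{n}\frac{y^{2n}}{(2n)!}\,
{}_{1}F_{1}(n+1;2n+1;\lambda y),
\]
where $n=i+j$ and $y=x-ia-jb$. For $c\geq2$ and constant service, (\ref{erlang})
is Crommelin's formula. For $c\geq2$ and uniform service, its very first
coefficient is $\nu_{0}(\{0\})=\mathbb{P}\{W_{\text{que}}=0\}$, which by the
Corollary is smooth on no open set of pairs $(a,b)$.

\end{document}
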